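\documentclass[letterpaper,11pt]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newcommand{\calV}{\mathcal{V}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dfc}{\operatorname{def}}

\begin{document}

\title{On the Hardness of Predicting the Convergence Rate of Average Consensus over Unreliable Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study robust push-sum on a fixed directed network of $n$ agents, whose links drop packets adversarially but deliver at least once in every $B$ iterations. Su bounded the convergence time by a quantity exponential in $nB$ and suggested that the structure of the graph might yield better bounds. We give such an improvement, and we prove a limit on all efficiently computable ones.

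First, for balanced networks, we replace $n$ in the exponent by a topological parameter of the graph, up to a constant factor in the exponent and a polynomial prefactor. For fixed $B$, this gives polynomial convergence time on certain bounded-degree networks whose shortest directed cycle has length $\Theta(\sqrt n)$. Then we show that, for every fixed $B\ge2$, it is NP-hard to distinguish networks that converge in polynomially many iterations under every failure pattern from networks that need $\exp(n^{\Omega(1)})$ iterations under some pattern. This holds for balanced networks with in-degrees and out-degrees at most four. The reduction starts from the recent hardness theorem of Hair and Sahai for the shortest vector problem.
\end{abstract}

\section{Introduction}

Push-sum \cite{KDG} computes the average of private inputs over a directed network. If agents transmit running sums, the mass in a lost packet is recovered at the next successful transmission, and no acknowledgements are needed \cite{VHD,HVD}. Su \cite{Su} added a second local update to this algorithm and obtained a non-asymptotic guarantee. If every link works at least once in every $B$ iterations, the error bound contracts by the factor $1-\beta^{nB+1}$ every $nB+1$ iterations. Here $n$ is the number of agents and $\beta=\min_i(d_i+1)^{-2}$, where $d_i$ is the out-degree of agent $i$. The resulting convergence time is exponential in $n$ on every graph. Su remarked that a closer look at the communication graph might give better rates.

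Geometric convergence is also known under bounded delays \cite{TR} and under delays, losses and asynchrony together \cite{SOP}. For stationary random communication, almost-sure rates can be expressed through Lyapunov exponents \cite{GG,GS}. On the negative side, random walks and averaging can be exponentially slow when the graph changes with time \cite{AKL,OT}, or when it is fixed but unbalanced \cite{CFN}. Neither effect is present in a fixed balanced graph of bounded degree, where lazy random walks mix in polynomial time \cite{BPS}. On such a graph, any superpolynomial slowdown is due to the packet losses.

Several related questions are computationally hard. These include approximating the joint spectral radius \cite{TB}, deciding whether a given set of stochastic matrices always produces consensus \cite{BO}, and choosing edges to delete so as to slow averaging the most \cite{Et}. The closest to our question is \cite{BO}. There the reduction designs the matrices, and convergence itself is at stake. In our setting the input is only a graph, the algorithm fixes the weights, every link may fail, and convergence always holds.

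In this paper, we show that the structure of the graph can improve the bound of \cite{Su} enormously, and that it is NP-hard to tell when it does. All results hold both for Su's algorithm and for that of \cite{HVD}.
\begin{itemize}
\item A balanced network converges in time $(n\beta^{-KB})^{O(1)}$ unless its links carry a certain integer labelling, which we call a $K$-winding (Theorem~\ref{thm:fast}).
\item For fixed $B\ge2$, there are two bounded-degree balanced networks with the same numbers of agents and links, both of girth and diameter $\Theta(\sqrt n)$, whose worst-case convergence times are $n^{O(1)}$ and $\exp(\Omega(\sqrt n))$ (Theorem~\ref{thm:twins}).
\item For fixed $B\ge2$, distinguishing polynomial from $\exp(n^{\Omega(1)})$ worst-case convergence time is NP-hard on balanced networks of degree at most four (Theorem~\ref{thm:hard}). So unless $\mathrm P=\mathrm{NP}$, every bound computable from the graph in polynomial time is too large by a factor $\exp(n^{\Omega(1)})$ on infinitely many graphs.
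\end{itemize}
The main difficulty is the first item, which must hold against all failure patterns, including aperiodic ones. The last item uses the theorem of Hair and Sahai \cite{HS}, which strengthens an earlier one of Dinur \cite{Din}. Our results concern the consensus algorithms; we make no claim about the dual averaging method that \cite{Su} builds on them.

\section{Network Model and Notation}

We use the synchronous model of \cite{Su}. The network is a strongly connected directed graph $G(\calV,\calE)$ with $n\ge2$ agents and no loops or parallel links. Agent $i$ has in-neighbors $\calI_i$, out-neighbors $\calO_i$ and degree $d_i=|\calO_i|$. The graph is \emph{balanced} if $|\calI_i|=d_i$ for all $i$. Its \emph{girth} is the length of a shortest directed cycle. Walks are directed and may have length zero.

A \emph{failure pattern} specifies which links are operational in each iteration $t\ge1$. It is \emph{$B$-admissible} if no link fails in $B$ consecutive iterations. Agent $i$ holds an input $y_i\in[0,1]$, and $\bar y=\frac1n\sum_i y_i$.

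\section{Fast and Slow Average Consensus}

This section gives one condition on the graph that guarantees fast convergence and another that allows the adversary to force slow convergence.

\subsection{The Two Robust Push-Sum Algorithms}

Both algorithms can be written in the following form. Start from $z_i[0]=y_i$ and $\sigma_i[0]=\rho_{ji}[0]=0$, and let
\begin{equation}\label{eq:alg}
\begin{aligned}
\sigma_i[t]&=\sigma_i[t-1]+\frac{1-\theta_i}{d_i}\,z_i[t-1],\\
\rho_{ji}[t]&=\begin{cases}\sigma_j[t]&\text{if $(j,i)$ is operational in iteration $t$},\\ \rho_{ji}[t-1]&\text{otherwise},\end{cases}\\
z_i[t]&=\theta_i z_i[t-1]+\sum_{j\in\calI_i}\big(\rho_{ji}[t]-\rho_{ji}[t-1]\big).
\end{aligned}
\end{equation}
The weights $w_i[t]$ follow the same recursion from $w_i[0]=1$, with their own running sums. The estimate of agent $i$ is $z_i[t]/w_i[t]$.

\emph{Robust Push-Sum} \cite{HVD} is the case $\theta_i=1/(d_i+1)$. \emph{Convergent Robust Push-Sum} \cite[Algorithm 3]{Su} is the case $\theta_i=1/(d_i+1)^2$, except that iteration $1$ uses $1/(d_i+1)$. To see this, read $z_i,w_i,\sigma_i$ as the intermediate variables $z_i^+,w_i^+,\sigma_i^+$ of \cite{Su}. Between two broadcasts an agent splits its mass twice, and the additional split does not change its estimate. In both cases
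\[
\beta\le\theta_i\le\tfrac12,\qquad (1-\theta_i)/d_i\ge\beta .
\]

The augmented graph of \cite{VHD} gives \eqref{eq:alg} a probabilistic meaning. In each iteration, a \emph{token} at agent $i$ stays with probability $\theta_i$ and otherwise enters a uniformly chosen outgoing link. An operational link passes all its tokens to its head, including those that have just entered. Start one token at every agent. Then $w_i[t]$ is the expected number of tokens at $i$ after iteration $t$, and $z_i[t]$ is the expected sum of their inputs.

Fix one of the two algorithms. The \emph{convergence time} $T(G,B,\varepsilon)$ is the least $T$ such that
\[
\left|\frac{z_i[t]}{w_i[t]}-\bar y\right|\le\varepsilon
\]
for all $t\ge T$, all agents, all inputs and all $B$-admissible patterns. We write $T(G,B)=T(G,B,\frac1{10})$.

\subsection{Windings}

For a labelling $\omega$ of the links and a walk $p$, let $\omega(p)$ be the sum of the labels along $p$.

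\begin{definition}
Let $K\ge1$ be an integer. A \emph{$K$-winding} of $G$ is a map $\omega:\calE\to\{-1,0,1\}$ such that
\begin{itemize}
\item[\rm(W1)] for walks $p$ of length at most $K$, the value $\omega(p)$ lies in $\{-1,0,1\}$ and depends only on the first and last agents of $p$;
\item[\rm(W2)] $\sum_{e\in\calE}\omega(e)\ne0$.
\end{itemize}
\end{definition}

One may think of $\omega$ as counting signed crossings of a cross-section of the network. For example, labelling one link of a directed $n$-cycle by $1$ and the others by $0$ gives a $K$-winding for every $K<n$.

\begin{theorem}\label{thm:fast}
There is an absolute constant $C$ such that the following holds for both algorithms. If $G$ is balanced and has no $K$-winding, then for all $B\ge1$ and $0<\varepsilon\le\frac1{10}$,
\[
T(G,B,\varepsilon)\le\big(n\beta^{-KB}\big)^{C}\log(1/\varepsilon).
\]
\end{theorem}

Appendix~\ref{app:fast} contains the proof; we have not tried to make $C$ small. The links of a balanced graph split into directed cycles, and (W1) forces $\omega$ to sum to zero on closed walks of length at most $K$. So $K=n$ is always allowed, which recovers the bound of \cite{Su} up to the constant in the exponent. On a bidirectional network $K=2$ is allowed.

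\subsection{Waves}

Let $H_i(b)=b/(1-\theta_i^{\,b})$. This is the mean duration of a hop out of agent $i$ when arrivals and deliveries happen exactly at the multiples of $b$. By dropping alternate packets, the adversary can change this mean from $H_i(1)$ to $H_i(2)$.

\begin{definition}
An \emph{$(A,\mu)$-wave of period $P$} consists of real phases $\phi_i$ on the agents and real increments $\xi_{ij}$ on the links such that $\xi_{ij}\equiv\phi_j-\phi_i \pmod P$, $|\xi_{ij}|\le A$, and
\[
H_i(1)+\mu\le\frac1{d_i}\sum_{j\in\calO_i}\xi_{ij}\le H_i(2)-\mu\qquad\text{for all }i\in\calV .
\]
\end{definition}

The phases form a timetable that the adversary can enforce by slowing early tokens and letting late ones pass. Two groups of tokens can then be kept half a period apart.

\begin{theorem}\label{thm:slow}
For all $A,\mu>0$ there is $c>0$ such that the following holds for both algorithms. If $G$ has an $(A,\mu)$-wave of period $P\ge1/c$, then $T(G,B)\ge \frac cn e^{cP}-2$ for every $B\ge2$.
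\end{theorem}

The proof, in Appendix~\ref{app:slow}, is a drift argument in the manner of Hajek \cite{Haj}. The two conditions need not be complementary on an arbitrary graph. On each graph built below, one of them applies.

\section{Limits of Graph-Dependent Rates}

\subsection{Networks from Relations}\label{sec:rel}

The following construction is a directed, discrete version of the presentation complex of a group \cite{Hat}. Let $L$ be a positive multiple of $40$. Begin with a \emph{bouquet}: directed cycles of length $L$ that share one agent and are otherwise disjoint. A word in these cycles is a closed walk. A \emph{relation} is a pair of words, written as an equation. We require that the left word splits into an even number $S$ of \emph{segments} of $20$ links, and that the right word splits into $S$ segments which all have $20$ links or all have $21$.

For each relation we attach a \emph{sheet}. Let $R=2S+1$.
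\begin{enumerate}
\item Row $0$ is the left word and row $R$ is the right word. Rows $1,\dots,R-1$ are new directed cycles, each made of $S$ segments of $20$ links.
\item For $i\in\Z/S\Z$, let $(r,i)$ be the starting point of segment $i$ in row $r$. Its \emph{level} is the element of $\{r-1,r\}$ with the parity of $i$.
\item Merge $(r,i)$ with $(r+1,i)$ whenever $0\le r<R$ and $r\equiv i\pmod2$. Merged points have the same level.
\end{enumerate}
No two agents of the bouquet are merged. The result is a connected union of link-disjoint closed walks, so it is balanced and strongly connected. We call it a \emph{relation network}.

\begin{theorem}\label{thm:twins}
Let $G_L$ and $G_L'$ be the relation networks with one cycle $g$ and the single relation $g^{20}=g^{21}$ and $g^{20}=g^{20}$, respectively. They have the same number $n=\Theta(L^2)$ of agents and the same number of links. Both have degrees at most $42$, and girth and diameter $\Theta(\sqrt n)$. There are absolute constants $c,C>0$ such that, for both algorithms, all large $L$ and all $B\ge2$,
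\[
T(G_L,B)\le (2^Bn)^{C},\qquad T(G_L',B)\ge e^{c\sqrt n}.
\]
\end{theorem}

Theorem~\ref{thm:twins} is proved in Appendix~\ref{app:twins}. It needs no complexity assumption.

\subsection{Hardness}

Relations can encode linear equations over the integers. We arrange that a very small solution gives a wave of long period, while a winding gives a moderately small solution. Telling these cases apart is a lattice approximation problem.

\begin{theorem}\label{thm:hard}
There are constants $c,C>0$ and a deterministic polynomial-time algorithm that maps every sufficiently long 3-CNF formula to a balanced network $G$ with degrees at most four, whose number $n$ of agents is at least the length of the formula. For both push-sum algorithms and every $B\ge2$:
\begin{itemize}
\item[\rm(a)] if the formula is unsatisfiable, then $T(G,B)\le n^{CB}$, and more generally $T(G,B,\varepsilon)\le n^{CB}\log(1/\varepsilon)$ for $0<\varepsilon\le\frac1{10}$;
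\item[\rm(b)] if the formula is satisfiable, then $T(G,B)\ge\exp(n^c)$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:hard}.

\begin{corollary}
Fix $B\ge2$ and either algorithm. Let $U$ be computable in polynomial time, with $U(G)\ge T(G,B)$ for all balanced networks of degree at most four. Unless $\mathrm P=\mathrm{NP}$, infinitely many of these networks have $T(G,B)\le n^{CB}$ and $U(G)\ge\exp(n^{c/2})$.
\end{corollary}

Indeed, otherwise $U$ would separate cases (a) and (b) for all long formulas. Supplying a certificate, such as a Lyapunov function, does not help in general. If every network in case (a) had a polynomial-size, efficiently checkable proof that $T(G,B)<\exp(n^c)$, then $\mathrm{NP}=\mathrm{coNP}$.

\begin{thebibliography}{99}
\bibitem{AKL} C.~Avin, M.~Kouck\'y, and Z.~Lotker. How to explore a fast-changing world. In \emph{ICALP}, 2008.
\bibitem{BO} V.~Blondel and A.~Olshevsky. How to decide consensus? A combinatorial necessary and sufficient condition and a proof that consensus is decidable but NP-hard. arXiv:1202.3167.
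\bibitem{BPS} L.~Boczkowski, Y.~Peres, and P.~Sousi. Sensitivity of mixing times in Eulerian digraphs. \emph{SIAM J. Discrete Math.}, 32, 2018.
\bibitem{CFN} B.~Charron-Bost, M.~F\"ugger, and T.~Nowak. Approximate consensus in highly dynamic networks: The role of averaging algorithms. arXiv:1408.0620.
\bibitem{Din} I.~Dinur. Approximating SVP$_\infty$ to within almost-polynomial factors is NP-hard. \emph{Theoret. Comput. Sci.}, 285, 2002.
\bibitem{Et} S.~R. Etesami. Maximizing convergence time in network averaging dynamics subject to edge removal. arXiv:2009.05208.
\bibitem{GG} B.~Gerencs\'er and L.~Gerencs\'er. Tight bounds on the convergence rate of generalized ratio consensus algorithms. \emph{IEEE Trans. Automat. Control}, 67, 2022.
\bibitem{GS} B.~Gerencs\'er and L.~Szemer\'edi. Convergence rate analysis of ratio consensus algorithms with column-allowable matrices. arXiv:2605.28455.
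\bibitem{GMSS} O.~Goldreich, D.~Micciancio, S.~Safra, and J.-P. Seifert. Approximating shortest lattice vectors is not harder than approximating closest lattice vectors. \emph{Inform. Process. Lett.}, 71, 1999.
\bibitem{HVD} C.~N. Hadjicostis, N.~H. Vaidya, and A.~D. Dom\'inguez-Garc\'ia. Robust distributed average consensus via exchange of running sums. \emph{IEEE Trans. Automat. Control}, 61, 2016.
\bibitem{HS} I.~M. Hair and A.~Sahai. Polynomial-factor deterministic NP-hardness for SVP in every $\ell_p$ norm with $p>2$. arXiv:2608.14529.
\bibitem{Haj} B.~Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Adv. in Appl. Probab.}, 14, 1982.
\bibitem{Hat} A.~Hatcher. \emph{Algebraic Topology}. Cambridge University Press, 2002.
\bibitem{KDG} D.~Kempe, A.~Dobra, and J.~Gehrke. Gossip-based computation of aggregate information. In \emph{FOCS}, 2003.
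\bibitem{Loc} R.~M. {\L}ochowski. On a generalisation of the Hahn--Jordan decomposition for real c\`adl\`ag functions. \emph{Colloq. Math.}, 132, 2013.
\bibitem{OT} A.~Olshevsky and J.~N. Tsitsiklis. Degree fluctuations and the convergence time of consensus algorithms. arXiv:1104.0454.
\bibitem{Sie} D.~Siegmund. The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. \emph{Ann. Probab.}, 4, 1976.
\bibitem{SOP} A.~Spiridonoff, A.~Olshevsky, and I.~Ch. Paschalidis. Robust asynchronous stochastic gradient-push: Asymptotically optimal and network-independent performance for strongly convex functions. arXiv:1811.03982.
\bibitem{Su} L.~Su. On the convergence rate of average consensus and distributed optimization over unreliable networks. arXiv:1606.08904.
\bibitem{TR} K.~I. Tsianos and M.~G. Rabbat. The impact of communication delays on distributed consensus algorithms. arXiv:1207.5839.
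\bibitem{TBA} J.~N. Tsitsiklis, D.~P. Bertsekas, and M.~Athans. Distributed asynchronous deterministic and stochastic gradient optimization algorithms. \emph{IEEE Trans. Automat. Control}, 31, 1986.
\bibitem{TB} J.~N. Tsitsiklis and V.~D. Blondel. The Lyapunov exponent and joint spectral radius of pairs of matrices are hard---when not impossible---to compute and to approximate. \emph{Math. Control Signals Systems}, 10, 1997.
\bibitem{VHD} N.~H. Vaidya, C.~N. Hadjicostis, and A.~D. Dom\'inguez-Garc\'ia. Robust average consensus over packet dropping links: Analysis via coefficients of ergodicity. In \emph{CDC}, 2012.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:fast}}\label{app:fast}

The running sums satisfy a delayed agreement iteration of the kind studied in \cite{TBA}. If it converges slowly, every agent sees a long sequence of peaks and troughs. We show that the links match these peaks and troughs almost bijectively, and we read a winding off the index shifts.

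Fix a $B$-admissible pattern and a large absolute integer $C_0$. Put
\[
\tau=2n^3,\qquad Q=C_0n^3\beta^{-KB},
\]
\[
J=Q^8,\quad Y=Q^9,\quad W=Q^{63},\quad \delta=Q^{-19},\quad \eta=Q^{-20},\quad \nu=Q^{-37}.
\]
Then $Q$ is an integer and $Q\ge C_0n^3KB$. Constants in $O(\cdot)$ do not depend on $C_0$. All times are integers.

\subsection{The Backward Chain}

From agent $v$, the \emph{backward chain} makes one of the following \emph{moves}, each with an associated time map.
\begin{itemize}
\item With probability $\theta_v$ it stays at $v$, and $t$ is mapped to $t-1$.
\item For each link $(u,v)$, with probability $(1-\theta_v)/d_v$ it goes to $u$, and $t$ is mapped to the last iteration before $t$ in which $(u,v)$ is operational.
\end{itemize}
The probabilities sum to one because $G$ is balanced. On times $t>B$, \emph{every time map is nondecreasing and lowers $t$ by at least $1$ and at most $B$}. The sequence of agents is a Markov chain that does not depend on the pattern. The passage from tokens to this chain is in the spirit of Siegmund duality \cite{Sie}.

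\begin{lemma}\label{lem:chain}
The chain has stationary law $\pi_v\propto d_v/(1-\theta_v)$ and the following properties.
\begin{itemize}
\item[\rm(a)] All expected hitting times are at most $\tau$.
\item[\rm(b)] If $f:\calV\to[-1,1]$ has $\pi$-mean zero, there is $\chi:\calV\to[-\tau,\tau]$ with $\chi_v-\E\chi_{v'}=f(v)$, where $v'$ is the agent one move after $v$.
\item[\rm(c)] If $N_e$ counts the uses of link $e$ in $J$ moves, then $\E|N_e-N_{e'}|\le5\tau\sqrt J$ for all links $e,e'$ and any starting agent.
\end{itemize}
\end{lemma}
\begin{proof}
Under $\pi$ every link is used with the same probability $1/Z$, where $Z=\sum_v d_v/(1-\theta_v)\le2n^2$. Balance gives stationarity. The mean return time to $v$ is $1/\pi_v$, so for a link $(u,v)$ the mean hitting time from $u$ to $v$ is at most $Z$. Summing along a path proves (a).

For (b), let $\chi_v$ be the expected sum of $f$ before hitting a fixed agent. The equation also holds at that agent, because the expected sum of $f$ over an excursion is zero.

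For (c), give a move the value $1$ if it uses $e$, the value $-1$ if it uses $e'\ne e$, and $0$ otherwise. Apply (b) to the expected value of a move from $v$. The quantities $(\text{value})+\chi_{v'}-\chi_v$ are martingale differences bounded by $2\tau+1$. Hence $\E|N_e-N_{e'}|\le(2\tau+1)\sqrt J+2\tau$.\qed
\end{proof}

Let $\sigma$ now denote the running sums for the inputs $y_v-\bar y$. By linearity the corresponding values are $x_v[t]=z_v[t]-\bar yw_v[t]$. Summing \eqref{eq:alg} over time gives
\[
x_v[t]=y_v-\bar y+\sum_{u\in\calI_v}\rho_{uv}[t]-d_v\sigma_v[t].
\]
Substitute this into the first line of \eqref{eq:alg}. For $t>B$ we get $\sigma_v[t]=\E\sigma_{v'}[t']+f(v)$, where $(v',t')$ results from $(v,t)$ by one move and $f(v)=(1-\theta_v)(y_v-\bar y)/d_v$. This $f$ has $\pi$-mean zero. With $\chi$ from Lemma~\ref{lem:chain}(b), the variables $s_v[t]=\sigma_v[t]-\chi_v$ satisfy
\begin{equation}\label{eq:mart}
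s_v[t]=\E\, s_{v'}[t'].
\end{equation}
For $t\ge B$, let $\osc(t)$ be the length of the smallest interval containing all $s_v[t']$ with $v\in\calV$ and $t-B<t'\le t$. By \eqref{eq:mart}, these intervals are nested.

\begin{proposition}\label{prop:contract}
If $\osc(t+W)>(1-\eta)\osc(t)$ for some $t\ge B$, then $G$ has a $K$-winding.
\end{proposition}

Assume the hypothesis until the proposition is proved. Shift time so that $t=0$, and rescale so that the interval at time $0$ is $[0,1]$. Then \eqref{eq:mart} holds at all positive times, all values from time $0$ on lie in $[0,1]$, and $\osc(t)>1-\eta$ for $0\le t\le W$.

\begin{lemma}\label{lem:peaks}
For every agent $v$:
\begin{itemize}
\item[\rm(a)] any $Q$ consecutive times in $[0,W]$ include one with $s_v\le2\eta$ and one with $s_v\ge1-2\eta$;
\item[\rm(b)] if $t,t'\ge0$, $s_v[t]\le1/Q$ and $s_v[t']\ge1-1/Q$, then $|t-t'|>KB$.
\end{itemize}
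\end{lemma}
\begin{proof}
Some agent has a value below $\eta$ at one of the last $B$ of the given times. Start the chain there, and stop it on reaching $v$ or after $2\tau$ moves. It stays within the given times and reaches $v$ with probability at least $\frac12$. Optional stopping gives a time with $s_v\le2\eta$. The same argument applies to $1-s$, which proves (a).

By \eqref{eq:mart}, neither $s_v$ nor $1-s_v$ can fall below $\beta$ times its previous value. Since $\beta^{KB}(1-1/Q)>1/Q$, part (b) follows.\qed
\end{proof}

\subsection{Alternations}

An \emph{alternation} $F$ at agent $v$ is a sequence of times $t_1\le\dots\le t_{2k}$ in $[0,W]$, possibly empty; we write $|F|=2k$. An entry of odd index is \emph{low} and has \emph{cost} $s_v[t_i]$. An entry of even index is \emph{high} and has cost $1-s_v[t_i]$. Given a \emph{reward} $\zeta\in[\delta,2\delta]$, the \emph{score} of $F$ is $\zeta|F|$ minus its total cost. Maximizing the score is a form of truncated variation \cite{Loc}.

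Let $\Phi(\zeta)$ be the largest score over all agents and alternations. Deleting two equal consecutive entries raises the score. So the maximum is attained, and maximizers are strictly increasing and have at most $W+1$ entries. The \emph{deficit} $\dfc(F)\ge0$ is $\Phi(\zeta)$ minus the score of $F$.

\begin{lemma}\label{lem:opt}
There are a reward $\zeta$ and a maximizer $F$ for it such that
\begin{itemize}
\item[\rm(a)] every entry of $F$ costs at most $4\delta$;
\item[\rm(b)] any $2Q$ consecutive times in $[0,W]$ include an entry of $F$;
\item[\rm(c)] every alternation $F'$, at any agent, satisfies $|F'|\le|F|+2W\nu/\delta+\dfc(F')/\nu$.
\end{itemize}
\end{lemma}
\begin{proof}
Parts (a) and (b) hold for every maximizer. If an entry cost more than $2\zeta$, deleting it and a neighbor would raise the score. If $2Q$ consecutive times were unused, Lemma~\ref{lem:peaks}(a) would let us insert a low and a high entry there, in whichever order is needed, each of cost at most $2\eta<\zeta$.

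For $0\le h\le\delta/\nu$, choose a maximizer $F_h$ for the reward $\delta+h\nu$. By telescoping, some $h<\delta/\nu$ has $|F_{h+1}|-|F_h|\le2W\nu/\delta$. Take $\zeta=\delta+h\nu$ and $F=F_h$. Then (c) follows from
\[
\Phi(\zeta)-\dfc(F')+\nu|F'|\ \le\ \Phi(\zeta+\nu)\ \le\ \Phi(\zeta)+\nu|F_{h+1}|.
\]
\qed
\end{proof}

Fix these $\zeta$ and $F$. Obtain $F^0$ from $F$ by deleting the shortest even-length prefix that contains all entries before time $JB$. At most $JB+1$ entries are deleted, so $\dfc(F^0)\le2\delta(JB+1)\le1$.

Run the backward chain for $J$ moves from the agent of $F$, visiting $v_0,\dots,v_J$. At each move, apply its time map to \emph{all} entries. Since the maps are nondecreasing, we obtain alternations $F^j=(t^j_1,t^j_2,\dots)$ at $v_j$, all of the same size. Call an entry \emph{spoiled} if its cost exceeds $1/Q$. Fix a link $e_0$.

\begin{lemma}\label{lem:route}
Some sequence of $J$ moves has all of the following properties:
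\begin{itemize}
\item[\rm(a)] $\sum_{j=0}^J\dfc(F^j)\le10(J+1)$;
\item[\rm(b)] $F^0,\dots,F^J$ have $O(Q^{53})$ spoiled entries in total;
\item[\rm(c)] every walk of length at most $K$ is traced backwards by consecutive moves;
\item[\rm(d)] $\sum_e|N_e-N_{e_0}|\le Q^6$.
\end{itemize}
\end{lemma}
\begin{proof}
By \eqref{eq:mart}, the cost of each entry is a nonnegative martingale in $j$. Hence $\E\dfc(F^j)\le1$, and the expected number of spoiled entries is at most $(J+1)(W+1)\,4\delta Q=O(Q^{53})$. By Lemma~\ref{lem:chain}(c), the sum in (d) has mean at most $10n^5Q^4\le Q^6/10$. By Markov's inequality, each of (a), (b), (d) fails with probability at most $\frac1{10}$.

For (c) it suffices to treat the walks of length exactly $K$, of which there are at most $Q$. From any start, a block of $Q$ moves traces a given one with probability at least $\beta^K/2\ge1/Q$. There are $Q^7$ blocks, so (c) fails with probability at most $Qe^{-Q^6}$.\qed
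\end{proof}

Fix such a sequence of moves. For each agent $v$, list the entries of all $F^j$ with $v_j=v$ in order of time, breaking ties first by $j$ and then by index. A \emph{run} at $v$ is a maximal block of consecutive low entries, or of consecutive high entries, in this list. Each $F^j$ has at most one entry in a run. A run is \emph{good} if it contains an entry of every $F^j$ with $v_j=v$ and contains no spoiled entry. Otherwise it is \emph{bad}.

\begin{lemma}\label{lem:runs}
There is a time $t^*$ with the following property. At every agent $v$, let $\mathcal R_v$ be the first low run containing an entry at time $t^*$ or later. Then $\mathcal R_v$ and the three runs on each side of it exist and are good.
\end{lemma}
\begin{proof}
Suppose $v$ is visited $r$ times; by Lemma~\ref{lem:route}(c), $r\ge1$. The \emph{height} of a prefix of its list is the number of low entries minus the number of high entries. The height stays in $[0,r]$ and ends at $0$. In particular, the first entries of the runs form an alternation $F'$.

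Delete $F'$ from the list. At the end of an original low run, the height was in $[1,r]$ and drops by one. At the end of an original high run, it was in $[0,r-1]$ and is unchanged. The height is monotone within each run, so it now stays in $[0,r-1]$. For $1\le h\le r-1$, the remaining entries that move the height between $h-1$ and $h$ form an alternation.

We have regrouped the entries of $r$ alternations into $r$ alternations, one of which is $F'$. This preserves the total deficit. As deficits are nonnegative, $\dfc(F')\le10(J+1)$. By Lemma~\ref{lem:opt}(c), the number of runs at $v$ is
\[
|F'|\le|F^0|+JB+1+2W\nu/\delta+10(J+1)/\nu=|F^0|+O(Q^{45}).
\]
Thus each $F^j$ misses $O(Q^{45})$ runs at its agent. Together with Lemma~\ref{lem:route}(b), this leaves $O(Q^{53})$ bad runs in the whole network. Since $Q^{53}Y=W/Q$, we can choose $t^*\in[10Y,W-10Y]$ such that no bad run begins within $10Y$ of $t^*$.

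Any $Y$ consecutive times $a,\dots,a+Y-1$ in $[0,W]$ include an entry of every $F^j$. Indeed, $[a+JB,a+JB+4Q)$ contains two entries of $F$; the later one belongs to $F^0$ and moves back by at most $JB$. Hence, at every agent, at least ten runs meet $[t^*-10Y,t^*)$ and at least ten meet $[t^*,t^*+10Y)$. So the first run that reaches time $t^*$, and the eight runs on each side of it, begin within $10Y$ of $t^*$ and are good. The run $\mathcal R_v$ is that first run or the next one.\qed
\end{proof}

\subsection{Extracting the Winding}

\begin{proof}[of Proposition~\ref{prop:contract}]
Let $o_j$ be the index of the entry of $F^j$ in $\mathcal R_{v_j}$. It is odd. For $|a|\le3$, entry $o_j+a$ is unspoiled and lies $a$ runs after $\mathcal R_{v_j}$. By the choice of $\mathcal R_{v_j}$,
\begin{equation}\label{eq:anchor}
t^j_{o_j-2}<t^*\le t^j_{o_j+1}.
\end{equation}

Let $0\le l\le K$ with $j+l\le J$. In $l$ moves an entry goes back by between $0$ and $KB$. By \eqref{eq:anchor} and Lemma~\ref{lem:peaks}(b),
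\[
t^{j+l}_{o_j-2}<t^*\le t^j_{o_j+1}<t^j_{o_j+2}-KB\le t^{j+l}_{o_j+2}.
\]
Comparing with \eqref{eq:anchor} for $j+l$ gives $o_j-2<o_{j+l}+1$ and $o_{j+l}-2<o_j+2$. By parity,
\begin{equation}\label{eq:small}
o_{j+l}-o_j\in\{-2,0,2\}.
\end{equation}

Next suppose that $v_j=v_{j'}$ and $v_{j+l}=v_{j'+l'}$, where $0\le l,l'\le K$. We claim that
\begin{equation}\label{eq:indep}
o_{j+l}-o_j=o_{j'+l'}-o_{j'}.
\end{equation}
At the first of these agents, $t^{j'}_{o_{j'}-1}<t^j_{o_j}<t^{j'}_{o_{j'}+1}$, and both gaps exceed $KB$ by Lemma~\ref{lem:peaks}(b). So the order survives the moves:
\[
t^{j'+l'}_{o_{j'}-1}<t^{j+l}_{o_j}<t^{j'+l'}_{o_{j'}+1}.
\]
Put $a=o_j-o_{j+l}$ and $a'=o_{j'}-o_{j'+l'}$. By \eqref{eq:small}, these three entries lie $a'-1$, $a$ and $a'+1$ runs after $\mathcal R_{v_{j+l}}$. Hence $|a-a'|\le1$. Both numbers are even, which proves \eqref{eq:indep}.

Define $\omega(e)=(o_{j+1}-o_j)/2$, where the move from step $j$ to step $j+1$ uses $e$. By Lemma~\ref{lem:route}(c), \eqref{eq:small} and \eqref{eq:indep}, this is well defined and satisfies (W1). Taking $l'=0$ in \eqref{eq:indep} shows that a staying move does not change $o_j$. Therefore
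\[
\sum_eN_e\,\omega(e)=\frac{o_J-o_0}2.
\]
Every move lowers time by at least one, so \eqref{eq:anchor} gives $t^0_{o_J+1}\ge t^*+J>t^0_{o_0-2}+J$. Consecutive entries of $F^0$ differ by at most $2Q$. Hence $o_J-o_0+3>J/(2Q)$, and the displayed sum exceeds $Q^7/4-2>Q^6$. If $\sum_e\omega(e)$ were zero, the sum would equal $\sum_e(N_e-N_{e_0})\omega(e)$, which is at most $Q^6$ by Lemma~\ref{lem:route}(d). So (W2) holds.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:fast}]
Return to the original time and scale. Since $|x_v[t]|\le n$, we have $\osc(B)\le2nB+2\tau\le Q$. As $G$ has no $K$-winding, Proposition~\ref{prop:contract} gives $\osc(t)\le Q(1-\eta)^{\lfloor(t-B)/W\rfloor}$. The first line of \eqref{eq:alg} gives $|x_v[t]|\le2n\osc(t)$.

From any position, a token can be at $v$ exactly $nB$ iterations later by following a shortest path and then staying. This prescribes at most one choice per iteration, each of probability at least $\beta$. So $w_v[t]\ge n\beta^{nB}$ for $t>nB$; compare \cite[Lemma 1]{Su}. For such $t$,
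\[
\left|\frac{z_v[t]}{w_v[t]}-\bar y\right|=\frac{|x_v[t]|}{w_v[t]}\le2Q\beta^{-nB}(1-\eta)^{\lfloor(t-B)/W\rfloor}.
\]
Since $W/\eta=Q^{83}$ and $\log(2Q\beta^{-nB})\le Q$, the right side is at most $\varepsilon$ once $t\ge Q^{85}\log(1/\varepsilon)$.\qed
\end{proof}

\section{Proof of Theorem~\ref{thm:slow}}\label{app:slow}

Constants in this appendix depend only on $A$ and $\mu$. Choose an integer $A'>A$ with $2^{1-A'}\le\mu/2$, and assume $P\ge8A'$. The \emph{lag} of agent $i$ at time $t$ is $t-\phi_i$ modulo $P$.

Let $X$ be the set of agents whose lag at time $0$ is within $P/16$ of $0$. After adding a suitable constant to all phases, $|X|\ge n/8$. Every agent has an outgoing link with increment in $[1,A]$. Following such links, we find an agent $b$ whose lag at time $0$ is within $P/16$ of $P/2$.

Give input $1$ to the agents of $X$ and input $0$ to the others. In iteration $t$, let the outgoing links of $i$ fail exactly when
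\[
t\text{ is odd}\quad\text{and}\quad t-\phi_i\in[-P/4,0)+\tfrac P2\Z .
\]
This pattern is $B$-admissible for every $B\ge2$.

Follow a token that starts in $X\cup\{b\}$. Put $\kappa=0$ if it starts in $X$, and $\kappa=P/2$ if it starts at $b$. Let it arrive at agents $i_0,i_1,\dots$ at times $0=t_0<t_1<\cdots$. Choose $\lambda_0\in[-P/16,P/16]$ with $\kappa+\lambda_0\equiv-\phi_{i_0}\pmod P$, and set
\[
\lambda_{k+1}=\lambda_k+(t_{k+1}-t_k)-\xi_{i_ki_{k+1}}.
\]
Then $\kappa+\lambda_k$ is the lag of $i_k$ at time $t_k$.

\begin{lemma}\label{lem:drift}
There are constants $\alpha,C'>0$ such that, for every $t\ge1$, the probability that $|\lambda_k|>P/8$ for some $k\le t+1$ is at most $C'te^{-\alpha P/16}$.
\end{lemma}
\begin{proof}
Let the token leave $i_k$ in iteration $t_k+\gamma_k$. Given the past, $\Pr(\gamma_k>h)\le2^{-h}$, and for $k\ge1$ this probability equals $\theta_{i_k}^h$. The hop lasts $\gamma_k+1$ if the chosen link fails in that iteration, and $\gamma_k$ otherwise. So $\Delta_k=\lambda_{k+1}-\lambda_k$ satisfies $|\Delta_k|\le\gamma_k+1+A$. Also $\Pr(\gamma_k\ge A')\le\mu/2$. Let $k\ge1$ and condition on the past.

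Suppose $A'\le\lambda_k\le P/8$. If $\gamma_k<A'$, the link does not fail. The mean duration of the hop is therefore at most $H_{i_k}(1)+\mu/2$, and $\E\Delta_k\le-\mu/2$.

Suppose $-P/8\le\lambda_k\le-A'$. At time $t_k$, the lag of the previous agent was $\kappa+\lambda_k+\xi_{i_{k-1}i_k}$, which lies in $\kappa+[-P/4,0)$. Its link delivered the token, so $t_k$ is even. If $\gamma_k<A'$, the hop therefore lasts $2\lceil\gamma_k/2\rceil$, and it is never shorter than this by more than one. Since $\E\,2\lceil\gamma_k/2\rceil=H_{i_k}(2)$, we get $\E\Delta_k\ge\mu/2$.

For $0<\alpha\le\frac14$, Taylor's formula and the tail bound on $\Delta_k$ give
\[
\E\cosh(\alpha\lambda_{k+1})\le\cosh(\alpha\lambda_k)+\alpha\sinh(\alpha\lambda_k)\,\E\Delta_k+C_1\alpha^2\cosh(\alpha\lambda_k).
\]
Take $\alpha=\min\{\frac14,\mu/(4C_1)\}$. Since $\tanh1>\frac12$, the last two terms have nonpositive sum when $\max\{A',1/\alpha\}\le|\lambda_k|\le P/8$. For smaller $|\lambda_k|$ their sum is at most a constant $C_2$. The tail bound also gives $\E\cosh(\alpha\lambda_1)\le C_3e^{\alpha P/16}$. Stop the process when $|\lambda_k|$ first exceeds $P/8$. By Markov's inequality, the probability in question is at most $(C_3e^{\alpha P/16}+C_2t)/\cosh(\alpha P/8)$.\qed
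\end{proof}

\begin{proof}[of Theorem~\ref{thm:slow}]
Let $t\ge2$ be even, with $p:=C'te^{-\alpha P/16}\le1/(100n)$. All links work in iteration $t$, so the token is then at the agent $i_k$ with $t_k\le t<t_{k+1}$; here $k\le t$. The lag of that agent is $\kappa+\lambda_k+t-t_k$. Outside the event of Lemma~\ref{lem:drift},
\[
-P/8\le\lambda_k+t-t_k\le\lambda_{k+1}+A<P/4.
\]
Let $X'$ be the set of agents whose lag at time $t$ lies in $(P/4,3P/4)$. The token from $b$ is in $X'$ with probability at least $1-p$, and each token from $X$ is there with probability at most $p$. Thus
\[
\sum_{i\in X'}z_i[t]\le np,\qquad\sum_{i\in X'}w_i[t]\ge1-p.
\]
Some agent therefore has an estimate of at most $\frac1{99}$, while $\bar y\ge\frac18$. So $T(G,B)>t$, and the theorem follows by taking the largest such $t$.\qed
\end{proof}

\section{Proof of Theorem~\ref{thm:twins}}\label{app:twins}

\begin{lemma}\label{lem:rows}
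If $\omega$ is a $42$-winding of a relation network, then $\omega$ has the same sum on all rows of a sheet. In particular, it has the same sum on both sides of every relation.
\end{lemma}
\begin{proof}
Rows $r$ and $r+1$ meet at the start of every second segment. Between successive meeting points they follow walks of length at most $42$ with the same endpoints. Apply (W1) and sum.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:twins}]
In both networks $S=L$ and $R=2L+1$. So both have $L+40L^2$ links and $L+40L^2-RL/2$ agents. An agent of $g$ is merged with at most $20+21$ points of new rows, and all other agents have degree at most two.

Each segment of a new row advances $i$ by one and changes the level by one. New rows touch $g$ only at levels $0$ and $R-1=2L$. Every agent can reach $g$, and be reached from it, by changing levels and following one row. So the diameter is $O(L)$.

Consider a directed cycle of length $\ell<L$. It meets $g$, since otherwise it would contain at least $S$ segments. It is too short to cross the sheet, so each of its excursions from $g$ returns at the level where it left. An excursion of $20h$ links advances the position on $g$ by $20h$ or $21h$. The total advance is a positive multiple of $L$ and is at most $21\ell/20$. Hence the girth is at least $20L/21$. It is at most $L$, and at most the diameter plus one. So girth and diameter are both $\Theta(L)$.

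Suppose $\omega$ is a $42$-winding of $G_L$. Lemma~\ref{lem:rows} gives $20\,\omega(g)=21\,\omega(g)$, so $\omega$ sums to zero on $g$ and on every new row. These closed walks partition the links, contradicting (W2). Theorem~\ref{thm:fast}, with $\beta\ge43^{-2}$, gives the upper bound.

In $G_L'$, give the point $(r,i)$ the position $20i$ modulo $L$. This extends to all agents so that every link advances the position by one. For every agent, $H_i(1)\le2$ and $H_i(2)\ge2/(1-43^{-4})$. Let $a$ be the midpoint of these two numbers. Multiplying positions by $a$ gives a wave of period $aL$ with all increments equal to $a$, and with $A,\mu$ absolute constants. Theorem~\ref{thm:slow} gives the lower bound.\qed
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

We use the following result. It is the case $p=\infty$, with exponent $1/9$, of \cite[Theorem 1.1]{HS}; the lower bound on the rank comes from equation (7) there.

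\begin{proposition}[\cite{HS}]\label{prop:HS}
A deterministic polynomial-time algorithm maps a 3-CNF formula to an integer matrix $\mathbf M$ with $k$ linearly independent columns and a rational $\varrho>0$, where $k$ is at least the length of the formula. If the formula is satisfiable, some nonzero $u\in\Z^k$ has $\|\mathbf Mu\|_\infty\le\varrho$. Otherwise every nonzero $u\in\Z^k$ has $\|\mathbf Mu\|_\infty>k^{1/9}\varrho$.
\end{proposition}

Let $L=40\lfloor k^{1/9}/160\rfloor$, so that $4L\le k^{1/9}$. We pass from the lattice to a linear system, then to a relation network, and then to a network of degree at most four. The first step uses the fact that a shortest vector is primitive, as in \cite{GMSS}.

\begin{lemma}\label{lem:system}
In polynomial time one can construct a homogeneous linear system in variables $x_1,\dots,x_N$, where $N\ge k$, with coefficients in $\{0,\pm1,\pm2\}$ and the following properties. If the formula is satisfiable, there is a solution in $\{0,\pm1\}^N$ with $x_1=1$. Otherwise every integer solution with $\|x\|_\infty\le2L$ has $x_1=0$.
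\end{lemma}
\begin{proof}
Choose a prime $p\in(2L,4L]$. By Cramer's rule, we can compute a polynomially bounded $b$ such that $\|\mathbf Mu\|_\infty\le\varrho$ implies $\|u\|_\infty+p<2^b$.

For each pair $(h,a)$ with $1\le h\le k$ and $1\le a<p$, introduce a separate block of variables $q$, $u_{j,l}$, $v_{i,l}$. Define the linear forms
\[
u_j=\sum_{0\le l<b}2^lu_{j,l}\quad(j\ne h),\qquad u_h=aq+p\sum_{0\le l<b}2^lu_{h,l},
\]
and impose
\[
(\mathbf Mu)_i=\sum_{l\ge0:\ 2^l\le\varrho}2^lv_{i,l}\qquad\text{for every row }i.
\]
Finally, require $x_1$ to equal the sum of the variables $q$ over all blocks.

Suppose the formula is satisfiable, and let $\mathbf Mu$ be a shortest nonzero lattice vector. Some coordinate $u_h$ has a nonzero residue $a$ modulo $p$. In block $(h,a)$, set $q=1$ and use signed binary digits. Set all other blocks to zero. This gives the required solution.

Conversely, let an integer solution have $\|x\|_\infty\le2L$ and $x_1\ne0$. Some block has $0<|q|<p$. In that block $u_h\not\equiv0\pmod p$, so $u\ne0$. Moreover $\|\mathbf Mu\|_\infty\le2L\cdot2\varrho\le k^{1/9}\varrho$. So the formula is satisfiable.

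It remains to make the coefficients small. Let $N_0$ be the current number of variables. For an equation $\sum_j\alpha_jx_j=0$, write $\alpha_j=\sum_{l=0}^{b'}2^l\alpha_{j,l}$ with $\alpha_{j,l}\in\{0,\pm1\}$. Replace the equation by
\[
\sum_j\alpha_{j,l}x_j+c_l=2c_{l+1}\quad(0\le l\le b'),\qquad c_0=c_{b'+1}=0,
\]
where each other carry $c_l$ is a sum of $N_0$ new variables. The new equations imply the old one. A solution of the old one in $\{0,\pm1\}^{N_0}$ has integer carries of absolute value at most $N_0$, so it extends with values in $\{0,\pm1\}$. Both properties are preserved.\qed
\end{proof}

Let $G_0$ be the relation network with cycles $g_0$ and $g_j^+,g_j^-$ for $1\le j\le N$, all of length $L$, and with the relations
\begin{align}
g_j^+g_j^-&=g_0^2&&\text{for each }j,\label{r1}\\
\prod_{j:\,\alpha_j\ne0}\big(g_j^{\operatorname{sign}\alpha_j}\big)^{|\alpha_j|}&=g_0^{\sum_j|\alpha_j|}&&\text{for each nontrivial equation }\textstyle\sum_j\alpha_jx_j=0,\label{r2}\\
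(g_1^+)^{20}&=g_0^{21}.\label{r3}
\end{align}
The superscripts $\pm$ only name cycles; every cycle is traversed forwards. Since $40$ divides $L$, these relations meet the requirements of Section~\ref{sec:rel}. The size of $G_0$ is polynomial.

\begin{lemma}\label{lem:G0}
If the formula is unsatisfiable, $G_0$ has no $42$-winding. If it is satisfiable, $G_0$ has phases $\phi^0_v$ and increments $\xi^0_{uv}\in[0.9,1.1]$ with $\xi^0_{uv}\equiv\phi^0_v-\phi^0_u\pmod{L/20}$.
\end{lemma}
\begin{proof}
Let $\omega$ be a $42$-winding, and put $x_j=\omega(g_j^+)-\omega(g_0)$. Then $|x_j|\le2L$. Apply Lemma~\ref{lem:rows}. Relation \eqref{r1} gives $\omega(g_j^-)=\omega(g_0)-x_j$. Then \eqref{r2} shows that $x$ solves the system, and \eqref{r3} gives $\omega(g_0)=20x_1$. If the formula is unsatisfiable, Lemma~\ref{lem:system} forces $\omega(g_0)=0$. The sum of $\omega$ over the bouquet is $(2N+1)\omega(g_0)=0$. Its sum over each new row is also zero, because every right word is a power of $g_0$. This contradicts (W2).

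Now let $x\in\{0,\pm1\}^N$ be a solution with $x_1=1$. Give the links of $g_0$ the increment $1$, and those of $g_j^\pm$ the increment $1\pm x_j/20$. Each cycle has a total in $\frac L{20}\Z$. So the increments define phases on the bouquet, with phase $0$ at the common agent. The two sides of every relation have equal totals, and each of their segments has a total in $[19,21]$.

Consider one sheet. For $0\le i\le S$, let $f(i)$ and $f'(i)$ be the totals of the first $i$ segments of the left and right words. Then $|f'(i)-f(i)|\le2S$. Let $m_{r,i}$ be the level of $(r,i)$ divided by $2S$ and truncated to $[0,1]$. Give $(r,i)$ the phase
\[
f(i)+m_{r,i}\big(f'(i)-f(i)\big).
\]
Merged points receive the same value. Since $m_{0,i}=0$ and $m_{R,i}=1$, rows $0$ and $R$ agree with the bouquet modulo $L/20$. The values at $i=0$ and $i=S$ also agree modulo $L/20$.

Along a segment of a new row, the phase changes by a convex combination of two numbers in $[19,21]$, plus the term $(m_{r,i+1}-m_{r,i})(f'(i)-f(i))$. This term has absolute value at most one. Divide the change equally among the $20$ links of the segment.\qed
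\end{proof}

We now build $G$ from $G_0$. Replace each agent of degree $d$ by a rooted binary tree with $d$ nodes and depth at most $\log_2d$, whose edges are links in both directions. Attach one incoming and one outgoing link of that agent to each tree node. Then replace each link of $G_0$ by a directed path with $200$ interior agents. The network $G$ is balanced and strongly connected, and its degrees are at most four. Its number $n$ of agents is at least $k$ and is polynomial in the length of the formula.

\begin{proof}[of Theorem~\ref{thm:hard}]
(a) Let $K=42(201+2\lceil\log_2n\rceil)$, and suppose that $\omega$ is a $K$-winding of $G$. Each link $e$ of $G_0$ determines a walk in $G$ of length at most $K/42$. It runs from the root of the tail's tree, along the path replacing $e$, to the root of the head's tree. Let $\omega_0(e)$ be the sum of $\omega$ on this walk. Then $\omega_0$ satisfies (W1) for walks of length at most $42$.

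By (W1), opposite tree links have opposite labels. Each tree node serves one incoming and one outgoing path. Hence the tree links cancel both in $\sum_e\omega_0(e)$ and in $\sum_e\omega(e)$, and these sums are equal. So $\omega_0$ is a $42$-winding of $G_0$, contrary to Lemma~\ref{lem:G0}. Since $\beta\ge\frac1{25}$ and $K=O(\log n)$, Theorem~\ref{thm:fast} proves (a).

(b) Fix one of the algorithms, and take $\phi^0,\xi^0$ from Lemma~\ref{lem:G0}. For each agent $u$ of $G$, let $a_u=(H_u(1)+H_u(2))/2$. Then $a_u\le\frac73$, and $H_u(2)-H_u(1)=1/(1+\theta_u)\ge\frac23$. Let $a$ be the value of $a_u$ at an agent of degree one. We construct a wave of period $P=200a\cdot L/20$.

For a tree node $u$, follow uniformly random outgoing links until the walk leaves the tree. Let $\psi_u$ be the expected sum of $a_{u'}$ over the visits to tree nodes $u'$, including the initial one. Each step leaves the tree with probability at least $\frac14$, so
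\[
0<\psi_u<10,\qquad\psi_u=a_u+\frac1{d_u}\sum_{u'\text{ a tree neighbor of }u}\psi_{u'}.
\]
If $u$ lies in the tree of $v$, give it the phase $200a\phi^0_v-\psi_u$. Give the first interior agent of its outgoing path the phase $200a\phi^0_v$. On the links leaving $u$, take the phase differences as increments. They lie in $[-10,10]$, and their mean is $a_u$.

Consider the path that replaces a link $e$ and ends at the tree node $u'$. Give each of its remaining $200$ links the increment
\[
a\xi^0_e-\frac{\psi_{u'}}{200}\ \in\ [\,0.9a-0.05,\ 1.1a\,].
\]
This is consistent with the phases modulo $P$. The tails of these links have degree one, and the relevant values are as follows.
\[
\begin{array}{l|c|c|c|c}
&\ H(1)\ &\ H(2)\ &a&\text{ increments lie in }\\ \hline
\text{Robust Push-Sum}&2&8/3&7/3&[2.05,\,2.57]\\
\text{Convergent Robust Push-Sum}\ &4/3&32/15&\ 26/15\ &[1.51,\,1.91]
\end{array}
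\]
So $G$ has a $(10,\frac1{20})$-wave of period $P\ge L$. Finally, $L=\Omega(k^{1/9})$ and $n\le k^{O(1)}$, so $P\ge n^{\Omega(1)}$. Theorem~\ref{thm:slow} proves (b) for all sufficiently long formulas.\qed
\end{proof}

\end{document}
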